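# A Sharp Noise Threshold for the Asymptotic Validity of All Permutation Tests of Independent Component Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A natural way to calibrate a test of the independent component model is to permute each estimated component separately. This presumes that the estimated components are exchangeable in the same way as the true ones, which is false for FOBI, JADE and FastICA. We determine when some demixing method restores this property asymptotically, in total variation, if Gaussian noise of relative size at most $\sigma_n\to0$ may be added to the estimated components. In fixed dimension and for $2\le q<\infty$, a method that succeeds under every independent component model with finite $q$th moments exists if and only if $\liminf n^{q/(3q+2)}\sigma_n>0$. Under finite variances the threshold is $n^{-1/4}$. At or above the threshold, one randomized affine-invariant method makes all permutation and rank tests asymptotically exact simultaneously, at each such null distribution. The sources need not have densities, and any number of them may be Gaussian. The characteristic function test is then consistent against every alternative with a finite nonsingular covariance matrix. Below the threshold, and in particular without noise, every method fails: some sequence of permutation tests rejects a null distribution with smooth source densities with probability tending to one along a subsequence.

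*Keywords:* independent component model; permutation test; rank test; total variation; Fisher information.

## 1 Introduction

### 1.1 Permuting estimated independent components

Fix $p\ge2$. A random vector $X$ in $\mathbb R^p$ follows the *independent component model* (ICM) if
$$X=\mu+\Omega Z,$$
where $\Omega$ is invertible and the components of $Z$, the *sources*, are totally independent with mean zero and variance one. For $q\ge2$, let $\mathcal H_0^q$ be the set of these distributions with $E|Z|^q<\infty$. We observe independent copies $X_1,\dots,X_n$ of $X$ and wish to test the model.

For an array $y=(y_1,\dots,y_n)$ of points of $\mathbb R^p$ and a $p$-tuple $\pi=(\pi_1,\dots,\pi_p)$ of permutations, let $y^\pi$ have entries $y^\pi_{jk}=y_{\pi_k(j)k}$. Let $D_y(t)$ be the joint empirical characteristic function (CF) of $y$ minus the product of the marginal ones. Write $D_V(t)$ for the corresponding population quantity of a random vector $V$. With $\|\cdot\|_W$ the $L^2$ norm for the standard Gaussian weight $W$, put
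$$T_n(y)=n\|D_y\|_W^2 .$$

Hallin, Meintanis and Nordhausen (2024) apply statistics of this kind, and rank versions of them, to estimated sources. To obtain critical values, they argue that under the model the rearrangements $y^\pi$ of the estimated sources are equally likely, whatever the absolutely continuous source distributions and whatever the demixing method. This would be a very useful property. Any test of independence could be applied after independent component analysis (ICA) as if $\Omega$ were known.

The property does not hold as stated. FOBI, JADE and FastICA return components whose empirical correlations are exactly zero, and a random rearrangement destroys this with probability tending to one.[^1] Table 1 of that paper also reports null rejection frequencies of up to 18.7% for nominal 5% permutation tests. The question raised by their argument remains: is there *any* way of estimating the sources under which the property holds, at least asymptotically, with the source distributions left unspecified?

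[^1]: For absolutely continuous data, no hyperplane contains more than $p$ observations, so no value occurs more than $p$ times in a component. After a random rearrangement, pair the indices and swap the second coordinates within each pair independently with probability $1/2$. This preserves the law of the array. All but $O_P(1)$ of the swaps change $\sum_jy_{j1}y_{j2}$. By Erdős (1945), a sum of $N$ nonzero numbers with independent fair signs takes any given value with probability $O(N^{-1/2})$.

Existing tests of the ICM are calibrated one statistic at a time. Matteson and Tsay (2017) resample a distance covariance statistic, and Martinoli et al. (2026) derive the limit law of the associated estimator. Schkoda and Drton (2025) test algebraic constraints on cumulants. Liu, Wang and Lopes (2026) test a fourth-moment identity in a high-dimensional version of the model.

The idea that a suitably noisy estimator can cancel the effect of estimation is old. It underlies the random substitution and half-sample devices of Durbin (1961, 1973). Davis and Fernandes (2024) use it for residual autocorrelations and distance correlations in time series. In regular parametric models, Johnson (2007) evaluates pivots at a posterior draw, and Barber and Janson (2022) obtain approximate exchangeability in total variation by conditioning on a perturbed maximum likelihood estimator. The last step of our construction is a device of this kind. Such devices rely on a regular likelihood. The ICM does not supply one, since its sources may be discrete, singular or of infinite Fisher information, and $\Omega$ need not be identified.

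We supply the missing regularity by Gaussian smoothing, as Stone (1975) and Gupta, Lee and Price (2023) do for location estimation. We also use the CF contrast of Eriksson and Koivunen (2003) and Chen and Bickel (2005), efficient estimating equations as in Chen and Bickel (2006), and a regularized score estimator of the type studied by Jiang and Zhang (2009) and Wibisono, Wu and Yang (2024). Our contribution is to show that smoothing is unavoidable, that it suffices for the whole model, and to find the exact order of the smoothing required.

### 1.2 The main result

Let $\sigma_n\ge0$ tend to zero. Let $\varepsilon_1,\dots,\varepsilon_n$ be standard Gaussian vectors in $\mathbb R^p$, independent of each other and of the data. Write $\operatorname{st}(y)$ for the array $y$ with each component standardized to empirical mean zero and variance one (a constant component is set to zero).

A *demixing method* is a sequence of $p\times p$ matrices $U_n$ that are measurable functions of the $X_j$, the $\varepsilon_j$ and further independent random numbers. We require that each component of $(U_nX_j)_{j\le n}$ have empirical variance at least one whenever the empirical covariance matrix of the data is nonsingular. The *residuals* are
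$$\widehat Y=\operatorname{st}\big((U_nX_j+\sigma_n\varepsilon_j)_{j\le n}\big).$$
Thus $\sigma_n$ bounds the noise-to-signal ratio, and $\sigma_n=0$ gives ordinary ICA residuals. With $\pi$ uniform and independent of everything else, define
$$d_n=d_{\rm TV}(\widehat Y,\widehat Y^\pi),$$
where $d_{\rm TV}\in[0,1]$ is the total variation distance between laws.

A *level-$\alpha$ permutation test* is a measurable function $\phi$ with values in $[0,1]$ such that $E_\pi\phi(y^\pi)=\alpha$ for every $y$. Every such test satisfies
$$|E\phi(\widehat Y)-\alpha|\le d_n. \tag{1}$$

Let $G$ be the set of indices of the Gaussian sources, and $\mathcal O(G)$ the group of orthogonal matrices acting only on these coordinates. Let $\mathcal Q$ be the set of products $SO$, where $S$ is a signed permutation matrix and $O\in\mathcal O(G)$. For $Q\in\mathcal Q$, the vector $QZ$ is another valid choice of sources.

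**Theorem 1.1.** *Let $p\ge2$ and $2\le q<\infty$ be fixed, and let $\sigma_n\to0$.*

*(i) Suppose that $\liminf n^{q/(3q+2)}\sigma_n>0$. The method of Section 2 has affine-invariant residuals, and $d_n\to0$ under every distribution in $\mathcal H_0^q$. More precisely, there are random matrices $Q_n\in\mathcal Q$ and random diagonal matrices $\Lambda_n$ with diagonal entries at least one, independent of the $(Z_j,\varepsilon_j)$, such that*
$$d_{\rm TV}(\widehat Y,Y^\circ)\to0,\qquad Y^\circ=\operatorname{st}\big((\Lambda_nQ_nZ_j+\sigma_n\varepsilon_j)_{j\le n}\big). \tag{2}$$

*(ii) Suppose that $\liminf n^{q/(3q+2)}\sigma_n=0$. For every demixing method there is a distribution in $\mathcal H_0^q$, with infinitely differentiable non-Gaussian source densities, under which $\limsup d_n=1$. Under that distribution, for every $\alpha\in(0,1)$, some sequence of level-$\alpha$ permutation tests satisfies $\limsup E\phi_n(\widehat Y)=1$.*

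The exponent has a simple explanation. Oscillations of a source density at scale $\ell$, on a set of probability $\nu$, carry Fisher information of order $\nu/\ell^2$. They therefore matter once $\nu$ exceeds $\ell^2$. A finite $q$th moment allows them to be spread over about $\nu^{-1/q}/\ell$ cells, and they cannot be learned if this number greatly exceeds $n\nu$. The two requirements are compatible when $n\ell^{3+2/q}$ is small. The noise must erase all such scales.

### 1.3 Outline of the paper

Section 2 constructs the demixing method. Section 3 proves Theorem 1.1(i) and draws the consequences for critical values. Section 4 treats consistency and local power. Section 5 proves Theorem 1.1(ii), and Section 6 concludes. Two asymptotic expansions are proved in the Appendix.

Throughout, $\mathbf I$ is the identity matrix, $|\cdot|$ is the Euclidean or Frobenius norm, and $c,C$ are positive constants that do not depend on $n$. We write $\sigma=\sigma_n$.

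## 2 Estimation of the unmixing matrix

### 2.1 A preliminary estimator

Let $\mathcal A$ be the compact set of $p\times p$ matrices with rows of unit length.

**Lemma 2.1.** *(a) For every array $y$, $E_\pi T_n(y^\pi)\le p+1$.*

*(b) Let $V_j$ be independent copies of a vector $V\in\mathbb R^d$ with finite second moments. Uniformly over bounded sets of $p\times d$ matrices $A$,*
$$T_n((AV_j)_j)^{1/2}=\sqrt n\,\|D_{AV}\|_W+O_P(1).$$

*(c) For each distribution in $\mathcal H_0^2$ there is $c>0$ such that*
$$\|D_{K(AZ+\tau\varepsilon)}\|_W\ge c\operatorname{dist}(A,\mathcal Q)$$
*for all $A\in\mathcal A$ and all diagonal $K,\tau$ with diagonal entries in $[1/2,2]$ and $[0,1]$, respectively.*

**Proof.** (a) Let $x_k$ be the $k$th marginal empirical CF at $t_k$. The joint empirical CF of $y^\pi$ has mean $\prod_kx_k$ and second absolute moment
$$\frac1n+\frac{n-1}n\prod_k\frac{n|x_k|^2-1}{n-1}.$$
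Its variance is therefore at most $(p+1)/n$.

(b) The functions $x\mapsto e^{\imath v^\top x}-1$ are Lipschitz in $v$ with square-integrable constant $|x|$. By the bracketing maximal inequality (van der Vaart, 1998, Example 19.7 and Corollary 19.35), their empirical process has expected supremum at most $CR$ over $|v|\le R$. Summing over $R=2^i$ with weights $4^{-i}$ shows that the empirical CF $\varphi_n$ and the CF $\varphi$ of $V$ satisfy
$$\sup_v\frac{|\varphi_n(v)-\varphi(v)|}{1+|v|^2}=O_P(n^{-1/2}). \tag{3}$$
This gives (b).

(c) By a change of variables, the left-hand side is at least $cN(A)$, where $N(A)^2=\int|D_{AZ}(t)|^2e^{-3|t|^2}dt$.

If $N(A)=0$, then $AZ$ has independent components, so $A$ is orthogonal. By the Darmois–Skitovich theorem, a source with nonzero coefficients in two independent linear forms is Gaussian (Kagan, Linnik and Rao, 1973, Theorem 3.1.1). Hence $A\in\mathcal Q$.

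Suppose now that $N(A_i)/\operatorname{dist}(A_i,\mathcal Q)\to0$. By compactness, $\delta_i=\operatorname{dist}(A_i,\mathcal Q)\to0$. Multiplying on the left by signed permutations and on the right by elements of $\mathcal O(G)$, we may assume that $\mathbf I$ is a nearest point of $\mathcal Q$. Along a subsequence, $(A_i-\mathbf I)/\delta_i\to B$ with $|B|=1$. The diagonal of $B$ vanishes because the rows of $A_i$ have unit length. Since $B$ is orthogonal to the tangent space of $\mathcal O(G)$, we also have $B_{kl}=B_{lk}$ for $k,l\in G$.

Let $\psi_l$ be the logarithmic derivative of the CF of the $l$th source, so that $\psi_l(0)=0$ and $\psi_l'(0)=-1$. The marginal CFs have derivative zero in the direction $B$, because the sources are centered. Fatou's lemma therefore gives $\sum_{k\ne l}B_{kl}t_k\psi_l(t_l)=0$ near the origin. Set all coordinates other than $t_k,t_l$ to zero and differentiate at $t_k=0$. This yields
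$$B_{kl}\psi_l(t_l)=B_{lk}t_l,$$
and hence $B_{lk}=-B_{kl}$. If $B_{kl}\ne0$, then $\psi_k(t)=\psi_l(t)=-t$ near zero, so $k,l\in G$. This contradicts $B_{kl}=B_{lk}$. Thus $B=0$, which is impossible. $\square$

The lemma applies to the residuals of any demixing method. Indeed, the empirical covariance matrix of $(Z,\varepsilon)$ converges to the identity. With probability tending to one, therefore,
$$\widehat Y_j=K(AZ_j+\tau\varepsilon_j)+\text{const},\qquad K=\mathbf I+o_P(1),\quad 0\le\tau_{kk}\le2\sigma, \tag{4}$$
where $K,\tau$ are diagonal and $A\in\mathcal A$ is $U_n\Omega$ with its rows normalized. This uses only $\operatorname{Cov}(Z)=\mathbf I$.

Let $\widehat U$ minimize $T_n((UX_j)_j)$ among the matrices $U$ that give every component unit empirical variance. Select the minimizer by a fixed measurable rule, after expressing the data in the affine frame of the first $p+1$ affinely independent observations. The array $\widehat U(X_j-\bar X)$ is then affine-invariant, and all later steps use the data only through it. If there is no such frame, set $U_n=0$.

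Write $\widehat U\Omega=\widehat K\widehat A$, with $\widehat A\in\mathcal A$ and $\widehat K=\mathbf I+o_P(1)$ diagonal. The standardized true sources give $T_n=O_P(1)$. Hence Lemma 2.1 provides $\widehat Q\in\mathcal Q$ with $\widehat A-\widehat Q=O_P(n^{-1/2})$.

Let $\widehat G$ be the set of components of $\widehat U(X_j-\bar X)$ whose empirical CF is within $n^{-1/4}$ of $e^{-t^2/2}$ throughout $[-1,1]$. If row $k$ of $\widehat Q$ is supported in $G$, then $\widehat K_{kk}=1+O_P(n^{-1/2})$, because Gaussian sources have fourth moments. By (3), the discrepancy for that row is $O_P(n^{-1/2})$. For every other row it stays bounded away from zero. So, with probability tending to one, $\widehat G$ is the set of rows of $\widehat Q$ supported in $G$, and
$$\widehat U\Omega=(\mathbf I+O_P(n^{-1/2}))K'\widehat Q, \tag{5}$$
where $K'=\mathbf I+o_P(1)$ is diagonal and $K'_{kk}=1$ for $k\in\widehat G$.

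### 2.2 Decoupling the preliminary estimator from the data

Put $r_n=n^{-1/2}\log n$. Given the data, draw independently:

- a Haar-distributed $O\in\mathcal O(\widehat G)$;
- a uniform signed permutation matrix $S$;
- a diagonal matrix $\Lambda$ with independent diagonal entries uniform on $[2,3]$;
- a $p\times p$ matrix $\Xi$ and a vector $\xi$ with independent standard Gaussian entries.

Let $G_0$ be the image of $\widehat G$ under $S$, and set
$$U_0=(\mathbf I+r_n\Xi)\Lambda SO\widehat U,\qquad V_j=U_0(X_j-\bar X)+r_n\xi .$$

**Proposition 2.2.** *Fix a distribution in $\mathcal H_0^2$. Given the $Z_j$, the law of $((V_j)_j,G_0)$ is within $o_P(1)$ in total variation of the law defined by*
$$V_j=(\mathbf I+r_n\Xi)\Lambda QZ_j+r_n\xi,\qquad G_0=\{\text{rows of }Q\text{ supported in }G\}. \tag{6}$$
*Here $Q$ is the product of a uniform signed permutation matrix and an independent Haar element of $\mathcal O(G)$, and $Q,\Lambda,\Xi,\xi$ are independent of each other and of the $Z_j$.*

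**Proof.** Since $O$ commutes with $K'$, (5) gives
$$U_0\Omega=(\mathbf I+r_n\Xi)(\mathbf I+E)\Lambda K''SO\widehat Q .$$
Here $K''=SK'S^{-1}$ is diagonal, and $E=O_P(n^{-1/2})$ does not depend on $(\Xi,\xi)$. We make three successive replacements, each conditionally on all other variables and each at cost $o_P(1)$ in total variation.

1. Replace $\xi-U_0\Omega\bar Z/r_n$ by $\xi$. The shift is $o_P(1)$.
2. Replace $\Xi(\mathbf I+E)+E/r_n$ by $\Xi$. This removes $E$.
3. Replace $\Lambda K''$ by $\Lambda$.

Finally, by invariance of Haar measure, $SO\widehat Q$ has the law of $Q$ given the data. $\square$

### 2.3 Estimated scores and the final estimator

Let $\mathcal E$ be the set of pairs $(k,l)$ with $k\ne l$, omitting those with $k>l$ and $k,l\in G_0$. Let $\mathcal B$ be the space of matrices supported on $\mathcal E$. For $\Theta\in\mathcal B$, put
$$y_j(\Theta)=(\mathbf I-\Theta)V_j+\sigma\varepsilon_j .$$
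Fix a smooth function $\kappa:\mathbb R\to[0,1]$ equal to one on $[-1,1]$ and to zero outside $[-2,2]$. Define trimming weights $w_k(y)=\prod_{m\ne k}\kappa(y_m/\log n)$.

Split the indices into two halves. For a given half, let $\mathbb P$ denote the average over that half. Let $\hat g_k$ be the average of the $N(V_{ik},\sigma^2)$ densities over $i$ in the *other* half, and put
$$\hat s_k=-\frac{\hat g_k'}{\hat g_k+a},\qquad a=\frac1{n\sigma}.$$
Define $\Psi_{kl}(\Theta)$ as the mean over the two halves of
$$\mathbb P[\hat s_k(y_k)y_lw_k(y)]\,\mathbb P[w_k(y)]-\mathbb P[\hat s_k(y_k)w_k(y)]\,\mathbb P[y_lw_k(y)],\qquad y=y(\Theta). \tag{7}$$
Inside averages and expectations, subscripts refer to components. Let $\hat I_k$ be the mean over the two halves of $\mathbb P[\hat s_k(y_k(0))^2]$, and let $\hat v_l$ be the empirical variance of the $V_{jl}$.

Let $\widehat{\mathcal I}$ be the matrix indexed by $\mathcal E$ whose diagonal entry at $(k,l)$ is $\hat I_k\hat v_l$, whose entries in positions $((k,l),(l,k))$ are one, and whose other entries vanish. Choose measurably
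$$\widehat\Theta\in\operatorname*{arg\,min}_{\Theta\in\mathcal B,\ |\Theta|\le r_n\log n}\ \sum_{(k,l)\in\mathcal E}\Psi_{kl}(\Theta)^2/\hat I_k .$$
Finally, draw $\widetilde\Theta\sim N(\widehat\Theta,(n\widehat{\mathcal I})^{-1})$ and set
$$U_n=(\mathbf I-\widetilde\Theta)U_0,\qquad\text{so that}\qquad\widehat Y=\operatorname{st}\big(y(\widetilde\Theta)\big).$$
If a step is undefined, or if the variance requirement on $U_n$ fails, use $U_n=\widehat U$ instead. Under the conditions of Theorem 1.1(i), the proof below shows that this has probability tending to zero. The construction uses $\sigma_n$, but not $q$.

## 3 Critical values and distribution-freeness

Throughout this section and the Appendix, the conditions of Theorem 1.1(i) hold.

### 3.1 Local parametrization

By Proposition 2.2 we may assume (6). The law of $(Q,\Lambda,\Xi,\xi)$ does not depend on $n$. By dominated convergence, it suffices to argue for fixed values of these variables.

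Consider the map $(\Gamma,\Lambda',O')\mapsto(\mathbf I-\Gamma)^{-1}\Lambda'O'$, where $\Gamma\in\mathcal B$, $\Lambda'$ is diagonal and $O'\in\mathcal O(G_0)$. Its differential at $(0,\Lambda,\mathbf I)$ is $\dot\Gamma\Lambda+\dot\Lambda+\Lambda\dot O$. This is bijective, since the off-diagonal entries omitted from $\mathcal E$ determine the antisymmetric matrix $\dot O$. For large $n$, therefore,
$$(\mathbf I+r_n\Xi)\Lambda=(\mathbf I-\Gamma)^{-1}\Lambda_nO_n,\qquad|\Gamma|+|\Lambda_n-\Lambda|+|O_n-\mathbf I|=O(r_n).$$
Put $Q_n=O_nQ\in\mathcal Q$. When $r_n|\Xi|$ exceeds a suitable small constant, put $\Lambda_n=Q_n=\mathbf I$ instead.

The vectors $(\mathbf I-\Gamma)V_j$ equal $\Lambda_nQ_nZ_j$ plus a deterministic vector of order $r_n$. They have independent components. **In the rest of this section and in the Appendix, $Z_j$ denotes these vectors.** Thus
$$V_j=(\mathbf I-\Gamma)^{-1}Z_j .$$
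The components of $Z$ have means tending to zero and variances tending to $v_k=\Lambda_{kk}^2$, and $|Z|^q$ is uniformly integrable in $n$.

Let $Y=Z+\sigma\varepsilon$. Denote by $g_k$ the density of its $k$th component, by $s_k=-g_k'/g_k$ its score, and by $I_k=\int s_k^2g_k$ its Fisher information. These depend on $n$. We have $I_k\ge1/\operatorname{Var}(Y_k)\ge c$, and $I_k$ may tend to infinity.

For $h\in\mathbb R^{\mathcal E}$, let $B(h)\in\mathcal B$ have entries $h_{kl}/\sqrt{nI_k}$, and put
$$Y_j^h=y_j(\Gamma-B(h))=Y_j+B(h)V_j,\qquad\chi_{kl}(y)=\frac{s_k(y_k)y_l}{\sqrt{I_k}},\qquad\Delta=\frac1{\sqrt n}\sum_j\chi(Y_j).$$

Since $Es_k(Y_k)=0$ and $E[s_k(Y_k)Y_k]=1$, the vector $\chi(Y)$ is centered. Up to $o(1)$, its covariance matrix has diagonal entries $v_l$, entries $(I_kI_l)^{-1/2}$ in positions $((k,l),(l,k))$, and zeros elsewhere. Passing to subsequences, we may assume that it converges to a matrix $J$.

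This matrix is positive definite. Fisher information is lower semicontinuous under weak convergence (Huber, 1981, Section 4.4), and it exceeds the inverse variance for every non-Gaussian law. Hence $\liminf I_kv_k\ge1$, with strict inequality for $k\notin G_0$. Every $2\times2$ block of $J$ involves an index outside $G_0$, so its determinant $\lim\{v_kv_l-1/(I_kI_l)\}$ is positive.

The next two propositions are proved in the Appendix.

**Proposition 3.1.** *Let $p_h$ be the density of $Y_1^h$. For each fixed $h$,*
$$\big\|\sqrt n(\sqrt{p_h}-\sqrt{p_0})-\tfrac12h^\top\chi\sqrt{p_0}\big\|_{L^2}\to0. \tag{8}$$
*Moreover, $\Delta$ converges in law to $N(0,J)$, and*
$$\sum_j\log\frac{p_h}{p_0}(Y_j)=h^\top\Delta-\tfrac12h^\top Jh+o_P(1).$$

**Proposition 3.2.** *We have $\hat I_k/I_k\to1$ in probability. The vector $\Phi(h)$ with entries $\sqrt{n/I_k}\,\Psi_{kl}(\Gamma-B(h))$ satisfies*
$$\Phi(h)=\Delta+Jh+o_P(1+|h|)\quad\text{uniformly over }|B(h)|\le2r_n\log n. \tag{9}$$
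*The same expansion holds when $\hat s_k$ is replaced in (7) by the nonrandom function $s_k^a=-g_k'/(g_k+a)$.*

### 3.2 Proof of Theorem 1.1(i)

Write $\widehat\Theta=\Gamma-B(\hat h)$ and $\widetilde\Theta=\Gamma-B(\tilde h)$. With probability tending to one, the point $h=-J^{-1}\Delta$ is feasible in the minimization, and $\Phi=o_P(1)$ there. Hence $\Phi(\hat h)=o_P(1)$, and (9) gives
$$\hat h=-J^{-1}\Delta+o_P(1).$$
The conditional covariance matrix of $\tilde h$ converges in probability to $J^{-1}$. Let $\gamma$ be the $N(0,J^{-1})$ density. At cost $o(1)$ in total variation, we may take the conditional density of $\tilde h$, given all the $(Z_j,\varepsilon_j)$, to be $\gamma(h+J^{-1}\Delta)$.

With $s_k^a$ in place of $\hat s_k$, expression (7) is a nonrandom function of the array $y$. Proposition 3.2 therefore provides nonrandom maps $F_n$, not depending on $h$, such that
$$F_n(Y^h)=h+J^{-1}\Delta+o_P(1)\qquad\text{for each fixed }h.$$

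Let $f_n$ be any measurable functions of the array with values in $[0,1]$, and fix $R>0$. Since $\gamma$ is bounded and Lipschitz,
$$\begin{aligned}
Ef_n(Y^{\tilde h})&\ge\int_{|h|\le R}E\big[f_n(Y^h)\gamma(h+J^{-1}\Delta)\big]\,dh\\
&=\int_{|h|\le R}E\big[f_n(Y^h)\gamma(F_n(Y^h))\big]\,dh+o(1)\\
&=\int_{|h|\le R}E\Big[f_n(Y^0)\gamma(F_n(Y^0))\prod_j\frac{p_h}{p_0}(Y_j)\Big]dh+o(1).
\end{aligned}$$
By Proposition 3.1, the nonnegative factor multiplying $f_n(Y^0)$ equals
$$\gamma(J^{-1}\Delta)\,e^{h^\top\Delta-h^\top Jh/2}+o_P(1)=\gamma(h-J^{-1}\Delta)+o_P(1).$$
Truncating this factor at $\sup\gamma$ and using bounded convergence gives
$$Ef_n(Y^{\tilde h})\ge E\Big[f_n(Y^0)\int_{|h|\le R}\gamma(h-J^{-1}\Delta)\,dh\Big]-o(1).$$
As $\Delta$ is tight, letting $R\to\infty$ yields $\liminf\{Ef_n(Y^{\tilde h})-Ef_n(Y^0)\}\ge0$. The same holds for $1-f_n$. Hence
$$d_{\rm TV}(Y^{\tilde h},Y^0)\to0. \tag{10}$$

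With probability tending to one, $\widehat{\mathcal I}$ is positive definite. The empirical variances of the components of $U_nX_j$ converge to $v_k\ge4$, so the variance requirement is met as well. Standardizing the two arrays in (10) now proves (2).

Given $(\Lambda_n,Q_n)$, the components of $Y^\circ$ are standardized i.i.d. samples, independent of one another. Its law is thus invariant under $\pi$, and $d_n\le2d_{\rm TV}(\widehat Y,Y^\circ)\to0$. $\square$

**Corollary 3.3.** *Under the conditions of Theorem 1.1(i), and under each distribution in $\mathcal H_0^q$,*
$$\sup_\phi|E\phi(\widehat Y)-\alpha|\to0,$$
*where the supremum is over all level-$\alpha$ permutation tests. The law of the componentwise ranks of $\widehat Y$ is within $o(1)$ in total variation of the uniform law on the $(n!)^p$ possible rank arrays.*

**Proof.** The first statement follows from (1). The ranks of $Y^\circ$ are exactly uniform, because the noise excludes ties. $\square$

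No condition is placed on the test statistic. It may change with $n$, may be tuned on the data, and may itself run FOBI, JADE or FastICA on the array, whether or not that method is consistent. It only has to be computed in the same way on every rearrangement.

## 4 Consistency and local power

Consistency of the CF test does not require the estimated unmixing matrix to converge under the alternative.

**Proposition 4.1.** *Suppose that $X$ has a finite nonsingular covariance matrix and does not follow the ICM. For any demixing method with $\sigma_n\to0$, the level-$\alpha$ permutation test based on $T_n(\widehat Y)$ rejects with probability tending to one.*

**Proof.** Let $Z$ be the centered and whitened version of $X$. By (4) and Lemma 2.1(b),
$$T_n(\widehat Y)/n\ge\min_{A\in\mathcal A}\|D_{AZ}\|_W^2-o_P(1).$$
The minimum is positive. Otherwise some $AZ$ would have independent components, $A$ would be orthogonal, and $X$ would follow the ICM. By Lemma 2.1(a) and Markov's inequality, the test rejects whenever $T_n(\widehat Y)>(p+1)/\alpha$. $\square$

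The randomization also preserves dependence of order $n^{-1/2}$. The orthogonality condition below says that the perturbation contains no infinitesimal change of the mixing matrix. It is void if all sources have infinite Fisher information.

**Proposition 4.2.** *Assume the conditions of Theorem 1.1(i), with at most one Gaussian source. Let $\eta=\eta(Z)$ be bounded and centered. Suppose that $E[\eta\,\varsigma_k(Z_k)Z_l]=0$ for all $l\ne k$ whenever the $k$th source has finite Fisher information, $\varsigma_k$ being its score. Then (2) remains true when the $Z_j$ are drawn from the law with density $1+\eta/\sqrt n$ with respect to the null law. In particular, the powers of any test on $\widehat Y$ and on the noisy true sources $Y^\circ$ differ by $o(1)$.*

**Proof.** All expectations below are under the null. The likelihood ratio $\mathcal L_n$ of the alternative is bounded in $L^2$, and
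$$\mathcal L_n=\exp\Big\{n^{-1/2}\sum_j\eta_j-\tfrac12E\eta^2\Big\}+o_P(1),$$
where $\eta_j$ is the value of $\eta$ at the $j$th observation. The approximations of conditional laws in Proposition 2.2 and Section 3.2 therefore persist under the alternative. We use the notation of Section 3. The new sources are coordinatewise affine images of a permutation of the old ones, with convergent coefficients.

We first show that $E[\eta\chi_{kl}(Y)]\to0$. If the $k$th source has finite information, then $s_k(Y_k)$ is the conditional expectation of its score given $Y_k$. Approximating that score by Lipschitz functions shows that the two differ by $o(1)$ in $L^2$, and the hypothesis applies. Otherwise $I_k\to\infty$ by lower semicontinuity. In that case, approximate $E[\eta Z_l\mid Z_k]$ in $L^2$ by $b(Z_k)$, with $b$ smooth and compactly supported. Then use $b(Z_k)-b(Y_k)\to0$ in $L^2$ and $E[b(Y_k)s_k(Y_k)]=Eb'(Y_k)=O(1)$.

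Choose uniformly bounded functions $\tilde\eta_n$, with Lipschitz constants $o(1/\sigma)$, such that $\tilde\eta_n(Z)-\eta\to0$ in $L^2$. For each fixed $h$, we then have $\tilde\eta_n(Y_1^h)-\eta_1\to0$ in $L^2$. By (8),
$$\sqrt n\,E\{\tilde\eta_n(Y_1^h)-\tilde\eta_n(Y_1)\}=h^\top E[\eta\chi(Y)]+o(1)\to0.$$
It follows that $\mathcal L_n=M_n(Y^h)+o_P(1)$ for each fixed $h$, where
$$M_n(y)=\exp\Big\{n^{-1/2}\sum_j\big(\tilde\eta_n(y_j)-E\tilde\eta_n(Y_1)\big)-\tfrac12E\eta^2\Big\}.$$
Since $\tilde h$ is tight and has a bounded conditional density, also $\mathcal L_n=M_n(Y^{\tilde h})+o_P(1)$. Applying (10) to $f_n\min(M_n,R)$ gives
$$E[f_n(Y^{\tilde h})\mathcal L_n]\ge E[f_n(Y^0)\mathcal L_n]-C/R-o(1).$$
Let $R\to\infty$, and repeat with $1-f_n$. $\square$

## 5 Necessity of the noise

We now prove Theorem 1.1(ii). The source density is chosen at random, with oscillations that are too sparse to be learned. Every method then makes a demixing error that a test knowing the oscillations can detect.

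### 5.1 A family of null distributions

Put $H_i=2^{4^i}$ for $i\ge1$. Given an integer $n_i$, define $\ell_i,\nu_i,N_i,L_i$ by
$$n_i\ell_i^{3+2/q}=H_i^{-8},\qquad\nu_i=H_i\ell_i^2,\qquad N_i=\lceil n_i\ell_i^2H_i^3\rceil,\qquad L_i=N_i\ell_i .$$
For fixed $i$, letting $n_i\to\infty$ gives $\ell_i\to0$, $n_i\ell_i^2\to\infty$ and $L_i\to\infty$. Since $\liminf n\sigma_n^{3+2/q}=0$, we can choose $n_1<n_2<\cdots$ so that, with $L_0=1$,
$$\sigma_{n_i}\le\ell_i/H_i,\quad H_i\ell_i\le1,\quad n_i\ell_i^2\ge1,\quad\nu_i\le2^{-i}/10,\quad L_i\ge100L_{i-1}.$$
Because $3+2/q\le4$, the definitions imply
$$\frac{n_i\nu_i}{N_i}\le H_i^{-2},\qquad\nu_iL_i^q\le2^qH_i^{1-5q},\qquad\frac{L_i}{\sqrt{n_i}\,\ell_i}\le\frac2{H_i},\qquad\ell_i^2\le n_i^{-1/2}. \tag{11}$$

Fix three infinitely differentiable functions:

- a symmetric density $f_0$ of variance one and finite Fisher information, positive exactly on $(-2,2)$;
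- a density $f_1$ of finite Fisher information, supported in $[1/2,5/2]$ and equal to a constant $c_1>0$ on $[1,2]$;
- a nonzero function $b$ supported in $(0,1)$, with $\int b=0$ and $|b|\le1/2$.

For signs $\omega=(\omega_{iu})$, $0\le u<N_i$, put
$$\beta_i(z)=\sum_u\omega_{iu}\,b\Big(\frac{z-L_i}{\ell_i}-u\Big),$$
$$f^\omega(z)=\Big(1-\sum_i\nu_i\Big)f_0(z)+\sum_i\frac{\nu_i}{L_i}f_1\Big(\frac z{L_i}\Big)\{1+\beta_i(z)\}.$$
The summands have disjoint supports. The $i$th has mass $\nu_i$, and it oscillates on $N_i$ *cells* of length $\ell_i$ that partition $[L_i,2L_i]$. The density $f^\omega$ is smooth and non-Gaussian. Its supremum, its derivative and, by (11), its $q$th moment are bounded uniformly in $\omega$. Its quartiles lie in $(-2,2)$.

Let the first source have density $f^\omega$ and the others density $f_0$. For convenience we leave the first source unstandardized. Let
$$X=(Z_1+\delta Z_2,Z_2,\dots,Z_p)^\top .$$
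For all $(\omega,\delta)$, this distribution belongs to $\mathcal H_0^q$. Draw the signs independently and fairly, and draw $\delta$ independently from $f_0$. Probabilities below refer to the resulting joint law. We take $n=n_i$, let $i\to\infty$, and drop the index $i$.

**Lemma 5.1.** *Every possibly randomized estimator $\hat\delta$ satisfies $P(\sqrt n|\hat\delta-\delta|\le H^{-1/4})\to0$.*

**Proof.** Let $M$ be the joint density of $Z_{11},\dots,Z_{n1}$ after averaging over $\omega$, and let $\mathcal J=E(\partial_1\log M)^2$. The conditional density of $Z_{11}$ given the other $Z_{j1}$ is $f^{\bar\omega}$, where $\bar\omega$ is the conditional mean of $\omega$. The likelihood of $\omega$ factorizes over cells. Hence $\bar\omega_{i'u}=0$ unless the corresponding cell contains another observation, which has probability at most $n\nu_{i'}/N_{i'}$.

Since $|\beta_{i'}|\le1/2$, the Fisher information of $f^{\bar\omega}$ is at most $C+C\sum_{i'}H_{i'}N_{i'}^{-1}\sum_u\bar\omega_{i'u}^2$. By (11),
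$$\mathcal J\le C\Big(1+\sum_{i'<i}H_{i'}+\sum_{i'\ge i}H_{i'}^{-1}\Big)\le CH^{1/4}.$$

Let $\rho(\delta,x)$ be the joint density of $\delta$ and the sample. Using $\sup_\delta\rho\le\int|\partial_\delta\rho|\,d\delta$, we obtain for $t>0$
$$P(|\hat\delta-\delta|\le t)\le2t\Big(\int|f_0'|+E\Big|\sum_jZ_{j2}\,\partial_j\log M\Big|\Big)\le2t\big(C+\sqrt{n\mathcal J}\big).$$
The last step uses that the $Z_{j2}$ are centered and independent of the $Z_{j1}$. Taking $t=H^{-1/4}n^{-1/2}$ gives the bound $CH^{-1/8}$. $\square$

### 5.2 Proof of Theorem 1.1(ii)

*The test.* Put $R=H^{1/8}$ and $\zeta=\nu^{-1/2}\ell\beta'$. The function $\zeta$ is supported in $[L,2L]$, and $|\zeta^{(m)}|\le C_m\nu^{-1/2}\ell^{-m}$.

To *calibrate* a real sample, apply the increasing affine map that sends its lower and upper empirical quartiles to those of $f^\omega$. For an array $y$, calibrate plus or minus its $k$th component and apply $\zeta$. Then compute $\sqrt n$ times the absolute empirical correlation of the result with the $l$th component, taking zero if this is undefined. Let $S_n(y)$ be the maximum over $k\ne l$ and the two signs.

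The squared correlation of two nonconstant samples has mean $1/(n-1)$ under random permutation. Together with Lemma 2.1(a), this gives, for every $y$,
$$P_\pi\{\max(T_n,S_n)(y^\pi)>R\}\le\frac{p+1}R+\frac{4p^2}{R^2}\to0. \tag{12}$$
We shall prove that, on the other hand,
$$P\{\max(T_n,S_n)(\widehat Y)>R\}\to1. \tag{13}$$

*Localization.* Work on the event $T_n(\widehat Y)\le R$, discarding events of vanishing probability. Apply (4) and Lemma 2.1 for each fixed $(\omega,\delta)$, and then use dominated convergence. Here $\mathcal Q$ consists of the signed permutation matrices. It follows that two components $k\ne l$ of $\widehat Y$ are nonconstant affine functions of
$$e_j=Z_{j1}+\sum_{m\ne1}\gamma_mZ_{jm}+\tau\varepsilon_{jk},\qquad e_j'=Z_{j2}+\sum_{m\ne2}\gamma_m'Z_{jm}+\tau'\varepsilon_{jl},$$
where $|\gamma|+|\gamma'|\le R/\sqrt n$ and $|\tau|+|\tau'|\le C\sigma$. There are finitely many pairs $(k,l)$, so we may treat them one at a time. Since $\gamma_2=\delta+(U_n)_{k2}/(U_n)_{k1}$, Lemma 5.1 gives
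$$\sqrt n|\gamma_2|>H^{-1/4}. \tag{14}$$

Half-spaces form a Vapnik–Chervonenkis class. Hence, uniformly in the coefficients $(\gamma,\tau)$, the empirical distribution function of the $e_j$ is within $O_P(n^{-1/2})$ of its population version. The latter is within $C(|\gamma|+\tau^2)\le CR/\sqrt n$ of the distribution function of $f^\omega$.

The calibrated sample is therefore $(1+\alpha_1)e_j+\alpha_0$, with $|\alpha_0|+|\alpha_1|\le R^2/\sqrt n$. By (11) and $\sigma\le\ell/H$, it can be written as
$$Z_{j1}+\ell\,\vartheta^\top x_j,\qquad x_j=(1,Z_{j1}/L,Z_{j2},\dots,Z_{jp},\varepsilon_{jk})^\top,\qquad|\vartheta|\le CH^{-3/4}.$$
The coefficient $\vartheta_2$ of $Z_{j2}$ satisfies $\ell\vartheta_2=(1+\alpha_1)\gamma_2$.

*Fluctuations.* Condition on $\omega$. For $\vartheta\in[-1,1]^{p+2}$, let $\zeta_\vartheta=\zeta(Z_1+\ell\vartheta^\top x)$. If the argument of $\zeta$ lies in $[L,2L]$ and $i$ is large, then $|x|\le C(1+|\varepsilon_k|)$, and the event
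$$\mathcal F=\{L/4\le Z_1\le4L\}\cup\{\ell|\varepsilon_k|>L/4\}$$
occurs. For every $m$, $E[(1+|\varepsilon_k|)^m1_{\mathcal F}]\le C_m\nu$. Thus $\zeta_\vartheta$ and its derivatives in $\vartheta$ of order at most $p+2$ share the envelope $C\nu^{-1/2}(1+|\varepsilon_k|)^{p+2}1_{\mathcal F}$, whose second moment is bounded.

A smooth function $F$ on the cube satisfies $\sup|F|\le\sum_S\int|\partial_SF|$, where $S$ runs over subsets of the coordinates. Apply this to the empirical processes of $\zeta_\vartheta Z_2$ and $\zeta_\vartheta\varepsilon_l$. With $\mathbb P_n$ the sample average, we get
$$\sup_\vartheta\Big\{\sqrt n\,|(\mathbb P_n-E)\zeta_\vartheta Z_2|+\sqrt n\,|\mathbb P_n\zeta_\vartheta\varepsilon_l|+\mathbb P_n\zeta_\vartheta^2\Big\}=O_P(1).$$
Bounding the terms involving $\gamma'$ by the Cauchy–Schwarz inequality, we find that the empirical covariance satisfies, uniformly in $\vartheta$,
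$$\sqrt n\operatorname{cov}_n(\zeta_\vartheta,e')=\sqrt n\,E[\zeta_\vartheta Z_2]+O_P(R). \tag{15}$$

*The signal.* The expectation in (15) vanishes when $\vartheta_2=0$. Its derivative with respect to $\ell\vartheta_2$ is
$$E[\zeta'(Z_1+\ell\vartheta^\top x)Z_2^2]=E\zeta'(Z_1)+O(|\vartheta|\sqrt\nu/\ell).$$
Integration by parts gives
$$E\zeta'(Z_1)=-\frac{c_1\sqrt\nu\,\ell}L\int\beta'^2=-c_1\sqrt H\int b'^2 .$$
Since $\sqrt\nu/\ell=\sqrt H$ and $\vartheta\to0$, (14) shows that (15) has absolute value at least $cH^{1/4}-O_P(H^{1/8})$. The empirical variances of $\zeta_\vartheta$ and $e'$ are $O_P(1)$. Hence $S_n(\widehat Y)>R$ outside an event of vanishing probability, which proves (13).

*Conclusion.* Along a further subsequence, the conditional probability in (13) given $(\omega,\delta)$ tends to one almost surely. Fix such a pair $(\omega,\delta)$. Under the corresponding distribution, (12) shows that $d_n\to1$ along this subsequence. It also shows that, for every $\alpha$, the level-$\alpha$ permutation test based on $\max(T_n,S_n)$ rejects with probability tending to one along it. $\square$

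## 6 Conclusions

Estimated independent components can be permuted like the true ones, asymptotically and under every ICM with finite $q$th moments, exactly when noise of order $n^{-q/(3q+2)}$ is allowed. Under the usual assumption of finite variances, noise of order $n^{-1/4}$ is necessary and sufficient. Neither densities nor identifiability are needed.

The results have the following limits.

1. Validity is asymptotic at each null distribution, in fixed dimension. We do not claim exact size in finite samples, or uniformity over the null.
2. The negative result concerns all permutation tests simultaneously, and its test is tailored to the distribution. A particular statistic, or the class of rank tests, may require less noise.
3. The method involves two global minimizations. Its numerical behavior has not been studied here.

## Appendix A. Asymptotic behavior of the smoothed model

We use the notation of Section 3.1, and put $r=n^{-1/2}$ and $\lambda=1/\sigma$. The relation $x\lesssim y$ means $|x|\le(\log n)^Cy$ for large $n$, with probability tending to one if $x$ is random. The hypothesis on $\sigma$ implies
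$$r^2\lambda^3=\frac1{n\sigma^3}=O(n^{-2/(3q+2)}).$$
Thus $r\lambda^{3/2}$ and $r\lambda$ tend to zero faster than every negative power of $\log n$. The symbol $\|\cdot\|$ denotes the $L^2$ norm for Lebesgue measure.

### A.1 Smoothed densities and their scores

Fix a component and drop its index. Let $u=\sqrt g$, so that $I=4\|u'\|^2$. With $\mathrm{He}_i$ the Hermite polynomials,
$$g^{(i)}(Y)/g(Y)=(-\lambda)^iE[\mathrm{He}_i(\varepsilon)\mid Y].$$
By Jensen's inequality, every moment of $\sigma^ig^{(i)}(Y)/g(Y)$ is bounded. In particular,
$$I\le\lambda^2,\qquad\|u^{(i)}\|\le C_i\lambda^i,\qquad\|yu'\|\le C\lambda,\qquad\|yu''\|\le C\lambda^2. \tag{16}$$
The same formula gives $s'=\lambda^2\{1-\operatorname{Var}(\varepsilon\mid Y)\}\le\lambda^2$ and $E[s(Y)Z]=1-\sigma^2I$.

Integration by parts yields $\int g''^2/g=\int s\,(g'''/g+sg''/g)\,g$. Apply the Cauchy–Schwarz inequality to this integral and to $\int s\cdot s^3g$. Since $u''/u=g''/(2g)-s^2/4$, we obtain
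$$\int g''^2/g+\|u''\|^2\le C\sqrt I\,\lambda^3. \tag{17}$$

**Lemma A.1.** *Both $t=\hat s$ and $t=s^a$ satisfy*
$$\sup|t^{(i)}|\lesssim\lambda^{i+1}\quad(0\le i\le5),\qquad\int(t-s)^2g=o_P(I). \tag{18}$$
*Moreover, $\hat I/I\to1$ in probability.*

**Proof.** The standard normal density $\phi_1$ satisfies $|\phi_1^{(i)}|\le C_i(\log n)^{i/2}(\phi_1+1/n)$. Hence every mixture $f$ of normal densities of variance $\sigma^2$ satisfies $|f^{(i)}|\lesssim\lambda^i(f+a)$. Differentiating $\log(f+a)$ gives the first part of (18), with deterministic bounds.

*Bias.* Put $\rho=\lambda^2\int ag/(g+a)$. For $\delta>0$, split this integral at $|y|=L:=\delta\sigma^{-2/q}$. This gives
$$\rho\le\frac{2\delta}{n\sigma^{3+2/q}}+\delta^{-q}E\big[|Y|^q1_{\{|Y|>L\}}\big].$$
By uniform integrability and the hypothesis on $\sigma$, it follows that $\rho\to0$. This is the only step that uses the exact threshold. Since $s-s^a=sa/(g+a)$, integration by parts gives
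$$\int(s-s^a)^2g=-a\int s\Big(\frac g{g+a}\Big)'=a\int\frac{s'g}{g+a}\le\rho. \tag{19}$$
This proves (18) for $s^a$.

*Effect of the preliminary error.* The mean of $\hat g$ is the density $g_*$ of $V_k+\sigma\varepsilon_k$. Use stars for its associated quantities. The bounds (16) and (19), and the convergence $\rho_*\to0$, hold for it too.

We have $V_k=(1+e)Z_k+Z'$, where $e=O(r_n^2)$ is deterministic, $Z'$ is independent of $Z_k$, and $EZ'^2=O(r_n^2)$. Convexity of the squared Hellinger distance gives
$$\|u-u_*\|\le C|e|\lambda+Cr_n\sqrt I\lesssim r\sqrt I .$$
The Fourier interpolation inequality $\|f'\|\le\|f\|^{2/3}\|f'''\|^{1/3}$ and (16) now give
$$\|u'-u_*'\|\lesssim(r^2\lambda^3I)^{1/3}.$$
In particular, $\|u'-u_*'\|=o(\sqrt I)$ and $I_*/I\to1$. Also,
$$\|(\hat s-s)u-(\hat s-s_*)u_*\|\le\sup|\hat s|\,\|u-u_*\|+2\|u'-u_*'\|=o(\sqrt I).$$
It therefore suffices to show that $E\int(\hat s-s_*^a)^2g_*=o(I)$. We drop the stars for this calculation.

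*Variance.* At a fixed point $y$,
$$\hat s-s^a=-\frac{(\hat g'-g')+s^a(\hat g-g)}{\hat g+a}.$$
Put $b=\lambda+|s^a|$. The numerator is a centered average of about $n/2$ independent terms. Each is bounded by $Cb\lambda$ and has second moment at most $Cb^2\lambda g$. Its fourth moment is thus at most $Cb^4(a^2g^2+a^3g)$.

Next, $\hat g$ is a sum of independent terms in $[0,Ca]$. Chernoff's bound gives $P(\hat g<g/2)\le e^{-cg/a}$, and hence $E(\hat g+a)^{-4}\le C(g+a)^{-4}$. By the Cauchy–Schwarz inequality,
$$E(\hat s-s^a)^2\le C(\lambda^2+s^2)\frac a{g+a}.$$
Integrating against $g$ and using (19), we get
$$E\int(\hat s-s^a)^2g\le C\rho+C\int s(s-s^a)g\le C(\rho+\sqrt{I\rho})=o(I).$$

Finally, given $\hat s$, the average defining $\hat I$ on a half has mean $\|\hat su_*\|^2=I(1+o_P(1))$ and variance $\lesssim r^2\lambda^2I$. $\square$

### A.2 Proof of Proposition 3.1

Write $B=B(h)$ and $A=\mathbf I+B(\mathbf I-\Gamma)^{-1}$. Then $Y^h=A(Z+\sigma A^{-1}\varepsilon)$.

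*Reduction to a linear change of variables.* The likelihood ratio of $A^{-1}\varepsilon$ with respect to $\varepsilon$ is $1-\varepsilon^\top B\varepsilon+O(rr_n)$ in $L^2$. Condition on $Y$. As $B$ has zero diagonal, the likelihood ratio of $Z+\sigma A^{-1}\varepsilon$ with respect to $Y$ is
$$1-\sigma^2\sum_{k\ne l}B_{kl}s_k(Y_k)s_l(Y_l)+O(rr_n).$$
Its squared $L^2$ distance from one is at most $C(\sigma^4\max_lI_l+r_n^2)/n=o(1/n)$. In proving (8), we may therefore replace $Y^h$ by $AY$.

*Differentiability.* Write $A=e^N$, with $N$ the principal logarithm. Row $k$ of $N$ is $O(r/\sqrt{I_k})$, and row $k$ of $N-B$ is $O(rr_n/\sqrt{I_k})$. The operators
$$\mathcal U_tf(y)=e^{-t\operatorname{tr}N/2}f(e^{-tN}y)$$
are unitary on $L^2(\mathbb R^p)$, with generator
$$\mathcal Gf=-\sum_{b,m}N_{bm}y_m\partial_bf-\tfrac12(\operatorname{tr}N)f.$$
Let $\psi=\sqrt{p_0}=\prod_ku_k$. The root density of $AY$ is $\mathcal U_1\psi=\psi+\int_0^1\mathcal U_t\mathcal G\psi\,dt$. By (16),
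$$\big\|\sqrt n\,\mathcal G\psi-\tfrac12h^\top\chi\,\psi\big\|=O(r_n\lambda)\to0.$$
To obtain (8), it remains to show that $\sup_{0\le t\le1}\|\mathcal U_t(\chi_{kl}\psi)-\chi_{kl}\psi\|\to0$.

Replace $y_l$ in $\chi_{kl}\psi$ by $y_l\kappa(y_l/R)$. The $L^2$ error tends to zero as $R\to\infty$, uniformly in $n$. The resulting function $f$ is a product of univariate factors of bounded norm:
$$f_k=-2u_k'/\sqrt{I_k},\qquad f_l=y\kappa(y/R)u_l,\qquad f_m=u_m\quad(m\ne k,l).$$
By (16) and (17), with constants depending on $R$,
$$\|f_k'\|\le C\lambda^{3/2},\quad\|yf_k\|\le C\lambda,\qquad\|f_m'\|\le C\sqrt{I_m},\quad\|yf_m\|\le C\quad(m\ne k).$$
Also $\|yf_m'\|\le C\lambda^2$ for all $m$. Therefore
$$\|\mathcal U_tf-f\|\le\|\mathcal Gf\|\le C(r\lambda^{3/2}+rr_n\lambda^2)\to0.$$
This proves (8).

*The likelihood ratio.* For $\delta,R>0$, independence and $Es_k(Y_k)^6\le C\lambda^6$ give
$$E\big[\chi_{kl}^21_{\{|\chi_{kl}|>\delta\sqrt n\}}\big]\le E\big[Y_l^21_{\{|Y_l|>R\}}\big]+CR^6\delta^{-4}r^4\lambda^6 .$$
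So $\chi(Y)$ satisfies Lindeberg's condition, and $\Delta$ converges in law to $N(0,J)$. Put $x_j=\sqrt{p_h/p_0}(Y_j)-1$. Lindeberg's condition, (8) and the identity $Ex_j=-\tfrac12Ex_j^2$ give
$$\sum_jx_j=\tfrac12h^\top\Delta-\tfrac18h^\top Jh+o_P(1),\qquad\sum_jx_j^2=\tfrac14h^\top Jh+o_P(1),\qquad\max_j|x_j|=o_P(1).$$
Expanding $2\sum_j\log(1+x_j)$ completes the proof. $\square$

### A.3 Proof of Proposition 3.2

The statement about $\hat I_k$ is in Lemma A.1. Fix $(k,l)$ and one half of the sample, and write $I=I_k$. Let $t$ be $\hat s_k$ or $s_k^a$. It is independent of this half, and we take expectations conditionally on it. Integration by parts and (18) give
$$\int t'^2g_k=-\int tt''g_k+\int tt's_kg_k\lesssim\sqrt I\,\lambda^3. \tag{20}$$

Let $f(y)$ be either $w_k(y)$ or $y_lw_k(y)$. It does not depend on $y_k$, it satisfies $f\lesssim1$, and its first and second derivatives are bounded. For $B\in\mathcal B$ with $|B|\le2r_n\log n$, put $y=Y+BV$ and
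$$S_f(B)=\mathbb P[t(y_k)f(y)].$$
All estimates below are uniform in $B$.

With probability tending to one, $\max_j|Z_j|\le\sqrt n$ and $\max_j|\varepsilon_j|\le\log n$. We have $|y-Y|+|V-Z|\lesssim r|Z|$. On this event, if $f$ or its gradient is nonzero at $y$ or at $Y$, then
$$|Z_m|+|V_m|\lesssim1\quad(m\ne k),\qquad y_k-Y_k\lesssim r. \tag{21}$$

*Derivatives in row $k$.* For $m\ne k$,
$$\partial S_f/\partial B_{km}=\mathbb P[t'(y_k)V_mf(y)].$$
Here $V_mf(y)-Z_mf(Y)\lesssim r|Z|$ and $t'(y_k)\lesssim|t'(Y_k)|+r\lambda^3|Z|$. By (20), replacing $V_mf(y)$ by $Z_mf(Y)$ costs $\lesssim r\lambda^{3/2}I^{1/4}+r^2\lambda^3$.

Next replace $y_k$ by $Y_k+e$, where $e=\sum_{b\ne k}B_{kb}Z_b$. This costs $\lesssim r^2\lambda^3$. Expand $t'(Y_k+e)$ to third order in $e$. By (21), the remainder is $\lesssim r^4\lambda^6$.

The terms of this expansion are finitely many averages $\mathbb P[t^{(i)}(Y_k)M]$, $1\le i\le4$, with coefficients $\lesssim r^{i-1}$. Each $M$ is $f(Y)$ times a monomial in the $Z_b$, $b\ne k$. It is independent of $Y_k$, does not depend on $B$, and has $EM^2\lesssim1$.

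For $i\ge2$, the standard deviation times the coefficient is $\lesssim r^i\lambda^{i+1}$, which is negligible. For the means, use $|Et^{(i)}(Y_k)|=|\int tg_k^{(i)}|$. By (17), the contribution for $i=2$ is $\lesssim r\lambda^{3/2}I^{3/4}$. For $i=3,4$ it is $\lesssim r^{i-1}\lambda^i\sqrt I$. All these are $o_P(I)$.

For $i=1$, the standard deviation is $\lesssim r\lambda^{3/2}I^{1/4}$ by (20), and $Et'(Y_k)=\int ts_kg_k=I(1+o_P(1))$. Consequently,
$$\partial S_f/\partial B_{km}=I\,E[Z_mf(Y)]+o_P(I). \tag{22}$$

*Derivatives in the other rows.* For $b\ne k$,
$$\partial S_f/\partial B_{bm}=\mathbb P[t(y_k)\,\partial_bf(y)\,V_m].$$
By (20) and (21), replacing $t(y_k)$ by $t(Y_k)$ costs $\lesssim r\lambda^{3/2}I^{1/4}+r^2\lambda^3$. Replacing $\partial_bf(y)V_m$ by $\partial_bf(Y)Z_m$ then costs $\lesssim r\lambda$. The resulting average has standard deviation $\lesssim r\lambda$. In its mean, replacing $t$ by $s_k$ costs $o_P(\sqrt I)$.

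Since $Es_k(Y_k)=0$, $E[s_k(Y_k)Z_k]=1-\sigma^2I$ and $\sigma^2I\le\sigma\sqrt I$, we obtain
$$\partial S_f/\partial B_{bm}=1_{\{m=k\}}E\partial_bf(Y)+o_P(\sqrt I). \tag{23}$$
The same replacements show that $S_f(B)=o_P(\sqrt I)$.

*The Jacobian.* We have $\mathbb Pf(y)=Ef(Y)+o_P(1)$, and its derivatives in $B$ are $O_P(1)$. By uniform integrability, for $b,m\ne k$,
$$Ew_k\to1,\qquad E[Y_lw_k]\to0,\qquad E[Z_mY_lw_k]\to v_l1_{\{m=l\}},\qquad E\partial_b(y_lw_k)\to1_{\{b=l\}},$$
with all functions evaluated at $Y$. Differentiate (7) and insert (22) and (23). This gives, uniformly,
$$\frac{\partial\Phi_{kl}}{\partial h_{bm}}=\frac1{\sqrt{I_kI_b}}\,\frac{\partial\Psi_{kl}(\Gamma-B)}{\partial B_{bm}}=J_{(k,l),(b,m)}+o_P(1).$$

*The value at zero.* Expression (7) is unchanged when a constant is subtracted from $t$. We may therefore replace $t$ by $\bar t=t-Et(Y_k)$. The variables $\bar t(Y_k)Y_lw_k(Y)/\sqrt I$ and $\chi_{kl}(Y)$ are both centered. By (18), their difference has conditional second moment $o_P(1)$. Moreover,
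$$\sqrt{n/I}\,\mathbb P[\bar t(Y_k)w_k]=O_P(1),\qquad\mathbb P[Y_lw_k]=o_P(1),\qquad\mathbb Pw_k=1+o_P(1).$$
Averaging over the two halves gives $\Phi(0)=\Delta+o_P(1)$. Integrating the Jacobian along the segment from $0$ to $h$ proves (9). $\square$
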